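# Correcting Outliers in Oversampled Fourier Phase Retrieval: Losing the Phase Costs Exactly One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust phase retrieval algorithms can recover an image from twice oversampled Fourier magnitudes of which a tenth are outliers. However, the classical uniqueness argument, which first recovers the autocorrelation, guarantees the correction of only one outlier at this sampling rate. This paper determines the exact number. For almost every $n\times n$ complex image, $n\ge3$, sampled on an $m\times m$ grid with $m\ge 2n-1$, it is $\lfloor((m-n+1)^2-3)/2\rfloor$. This is one less than the number correctable when all the phases are measured as well. The same conclusion is proved in higher dimensions, and for real images with $n\ge7$ and $m=2n$. The key fact is that almost every complex image with $N$ pixels is determined by its autocorrelation modulo any fixed subspace of dimension $N-3$. Consequences are derived for the Fisher information, for $\ell_p$ fitting, and for outliers with random values.

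## I. Introduction

*Phase retrieval* is the task of reconstructing a signal when the moduli of its linear measurements are recorded and their phases are not. In diffraction imaging the measurements are Fourier samples, and some of them may be ruined by impulses at the detector. Qian *et al.* [1] studied such data under the model
$$\mathbf y=|\mathbf A\mathbf x|+\mathbf w \tag{1}$$
where $\mathbf A\in\mathbb C^{M\times N}$ and some entries of $\mathbf w$ are very large. They estimated $\mathbf x$ by $\ell_p$ fitting.

Their Fourier experiment raises the question treated here. A real $16\times16$ image is padded to $32\times32$, about 10% of the 1024 magnitudes are corrupted, and an accurate estimate is still obtained. It is not clear that such data should determine the image at all. Hayes' theorem [2] recovers almost every image from its autocorrelation. But the autocorrelation has $31\times31$ lags, so the intensities lie in a linear code of distance 4, which corrects one error rather than a hundred. *How many outliers can really be corrected, and how much of this ability is lost with the phases?*

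Guarantees against a constant fraction of outliers are known for Gaussian measurement vectors [3]–[5], and algorithms for sparse signals appear in [6]. For the Fourier grid, the closest work is that of Barmherzig *et al.* [7]. They recover missing intensities from the support of the autocorrelation, and so work within the linear code just described.

Another line of work counts the measurements needed for almost every complex signal. Here $2N$ generic vectors suffice [8], and fewer never do [9]. Measurements chosen generically from an irreducible family are covered by [10], but a fixed grid with adversarial deletions is not. The formula of [11] gives the generic Jacobian rank for any matrix, which decides only local uniqueness. We know of no previous determination of the number of correctable outliers for Fourier data.

**Contributions:** We find this number exactly, for complex images in two or more dimensions and for real images at the oversampling used in [1]. In two dimensions with twofold oversampling it is about $M/8$. We also show that $\ell_p$ fitting attains it when $p$ is small enough, and that for complex images it doubles if the outliers have random values.

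Our proofs use the tangent-space test for generic uniqueness from rigidity theory [12], [13] and tensor identifiability [14], and the footprint bound from coding theory [15]. The new step is to run the test at two polynomials whose common zeros are placed in general position with respect to the missing data.

**Notation:** We write $\|\cdot\|_0$ for the number of nonzero entries, $\mathbf w_S$ for a subvector, $\langle\cdot\rangle$ for the complex span, and $j=\sqrt{-1}$. The space $\mathcal P_k$ consists of the complex polynomials in $\mathbf z=(z_1,\dots,z_d)$ of degree less than $k$ in each variable, and $\mathcal L=\mathcal P_n$. A set of $k$ points is *unisolvent* for a $k$-dimensional space of polynomials if no nonzero member vanishes on it. "Almost every" refers to Lebesgue measure.

## II. Number of Correctable Outliers

### A. Main Result

Let $d,n\ge2$, $m\ge2n-1$, $N=n^d$ and $M=m^d$. An image is a vector $\mathbf x\in\mathbb K^N$, with $\mathbb K=\mathbb C$ or $\mathbb R$, indexed by $\alpha\in\{0,\dots,n-1\}^d$. Its $z$-transform is $X(\mathbf z)=\sum_\alpha x_\alpha\mathbf z^\alpha$. Let $G$ be the set of $d$-tuples of $m$th roots of unity, and let
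$$\mathbf A\mathbf x=(X(\zeta))_{\zeta\in G}.$$

The twin $\tilde{\mathbf x}$ has entries $\tilde x_\alpha=x^*_{(n-1)\mathbf 1-\alpha}$. We write $\mathbf x'\sim\mathbf x$ if $\mathbf x'=c\mathbf x$ or $\mathbf x'=c\tilde{\mathbf x}$ with $c\in\mathbb K$ and $|c|=1$. Equivalent images have the same magnitudes. Define
$$D(\mathbf x)=\min_{\mathbf x'\in\mathbb K^N,\ \mathbf x'\not\sim\mathbf x}\big\|\,|\mathbf A\mathbf x'|-|\mathbf A\mathbf x|\,\big\|_0 ,\qquad \Delta=(m-n+1)^d.$$

The range of $\mathbf A$ is a product Reed–Solomon code of minimum distance $\Delta$. This distance is attained by the real image $\mathbf h$ with
$$H(\mathbf z)=\prod_{i=1}^d\ \prod_{\omega\in\Omega}(z_i-\omega) \tag{2}$$
where $\Omega$ is a set of $n-1$ of the $m$th roots of unity, closed under conjugation. Hence exactly $\lfloor(\Delta-1)/2\rfloor$ outliers are correctable when the phases are known.

We consider two settings:

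- **(C)** $\mathbb K=\mathbb C$, $d\ge2$, $n\ge2d-1$ and $m\ge2n-1$.
- **(R)** $\mathbb K=\mathbb R$, $d=2$, $n\ge7$ and $m=2n$.

**Proposition II.1.** *In settings (C) and (R), $D(\mathbf x)=\Delta-2$ for almost every $\mathbf x$.*

The proof is assembled in Section II-D.

**Corollary II.1.** *Let $\tau=\lfloor(\Delta-3)/2\rfloor$. In both settings, almost every $\mathbf x$ has the following properties.*

1. *For every $\mathbf w$ with $\|\mathbf w\|_0\le\tau$, all minimizers of $\|\mathbf y-|\mathbf A\mathbf x'|\|_0$ are equivalent to $\mathbf x$.*
2. *Some $\mathbf y$ arises from $\mathbf x$, and also from an inequivalent image, with at most $\tau+1$ outliers in each case.*

*Proof:* The first claim follows from $2\tau<D(\mathbf x)$ and the triangle inequality. For the second, take $\mathbf x'$ attaining $D(\mathbf x)\le2\tau+2$. Let $\mathbf y$ follow $|\mathbf A\mathbf x'|$ at $\tau+1$ of the positions where the two differ, and $|\mathbf A\mathbf x|$ elsewhere. ∎

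The positions and values of the outliers may depend on the image.

### B. Recovery Modulo a Subspace

The autocorrelation polynomial $R_{\mathbf x}=X\tilde X\in\mathcal P_{2n-1}$ satisfies $R_{\mathbf x}(\zeta)=\zeta^{(n-1)\mathbf 1}|X(\zeta)|^2$ on $G$. Thus two images have the same magnitudes outside $T\subset G$ exactly when their autocorrelations differ by an element of
$$\mathcal I_T=\{q\in\mathcal P_{2n-1}: q=0\text{ on }G\setminus T\}.$$
Linear decoding requires $\mathcal I_T=0$. The following result tolerates a large subspace, whatever its structure.

**Proposition II.2.** *Let $d,n\ge2$, and let $\mathcal I\subset\mathcal P_{2n-1}$ be a subspace with $\dim\mathcal I\le N-3$. For almost every $\mathbf x\in\mathbb C^N$, every $\mathbf x'$ with $R_{\mathbf x'}-R_{\mathbf x}\in\mathcal I$ satisfies $\mathbf x'\sim\mathbf x$.*

*Proof:* See Appendix B. ∎

**Remark II.1.** The case $\mathcal I=0$ is the classical theorem. Proposition II.2 also covers an unknown additive background with $N-3$ linear parameters. The number $N-3$ is sharp: for $m=2n-1$, the construction in Section II-D gives an ambiguity with $\dim\mathcal I_T=|T|=N-2$.

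To apply the proposition we need the following count.

**Lemma II.1.** *In setting (C), if $k=\dim\mathcal I_T\ge N-2$, then $|T|\ge\Delta-N+k$.*

*Proof:* See Appendix C. ∎

### C. Real Images

Real images form a null set in $\mathbb C^N$, so they need their own argument. A dimension count handles most sets $T$. The others are nearly rectangles and are treated directly.

**Proposition II.3.** *In setting (R), let $|T|\le\Delta-3$. Almost every real image is determined among real images, up to equivalence, by its magnitudes on $G\setminus T$.*

*Proof:* See Appendix D. ∎

### D. Proof of Proposition II.1

In setting (C), $|T|\le\Delta-3$ implies $\dim\mathcal I_T\le N-3$ by Lemma II.1, so Proposition II.2 applies. In setting (R) we use Proposition II.3. There are finitely many sets $T$, and hence $D(\mathbf x)\ge\Delta-2$ almost everywhere.

For the reverse inequality, consider $\mathbf x'=\mathbf x+\lambda\mathbf h$. The vectors $\mathbf x,\tilde{\mathbf x},\mathbf h$ are independent when $\mathbf x$ is a corner impulse, and therefore for almost every $\mathbf x$. So $\mathbf x'\not\sim\mathbf x$ if $\lambda\ne0$. The magnitudes can differ only at the $\Delta$ grid points where $H\ne0$. At such a point $\zeta$ they agree if
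$$|\lambda+\gamma_\zeta|=|\gamma_\zeta|,\qquad \gamma_\zeta=X(\zeta)/H(\zeta). \tag{3}$$

In setting (C), fix two such points. For almost every $\mathbf x$, the two circles (3) cross transversally at $\lambda=0$, so they also meet at some $\lambda\neq0$.

In setting (R), fix such a point with $\zeta\ne\zeta^*$ and put $\lambda=-2\,\mathrm{Re}\,\gamma_\zeta$. This is nonzero almost everywhere and solves (3) at both $\zeta$ and $\zeta^*$. In both settings $D(\mathbf x)\le\Delta-2$. ∎

## III. Fisher Information and Stability Analysis

Suppose the samples in $T$ are discarded and the others carry independent Laplacian noise of variance $\sigma^2$. By [1], the Fisher information matrix (FIM) is
$$\mathbf F_T=\frac2{\sigma^2}\sum_{\zeta\notin T}\nabla|X(\zeta)|\,\nabla|X(\zeta)|^{\mathsf T}$$
with gradients taken in the real coordinates of $\mathbf x$. Its rank is at most $\rho$, where $\rho=2N-1$ for complex images and $\rho=N$ for real ones.

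**Proposition III.1.** *For almost every $\mathbf x$, $\operatorname{rank}\mathbf F_T=\rho$ whenever $|T|\le\Delta-2$ in setting (C), and whenever $|T|\le\Delta-3$ in setting (R). In setting (C), the rank is smaller for some $T$ of size $\Delta-1$.*

*Proof:* See Appendix E. ∎

**Remark III.1.** After any $\Delta-1$ rows are deleted, $\mathbf A$ still has full column rank. So full column rank does not by itself give the FIM rank $2N-1$, contrary to the statement in [1, Sec. III].

Next we consider the estimator of [1]. After its auxiliary phases are minimized out, its cost is
$$J(\mathbf x')=\sum_{\zeta\in G}\Big(\big(|y_\zeta|-|X'(\zeta)|\big)^2+\epsilon\Big)^{p/2}.$$
Let $\operatorname{dist}(\hat{\mathbf x},\mathbf x)=\min_{\mathbf x'\sim\hat{\mathbf x}}\|\mathbf x'-\mathbf x\|_2$.

**Proposition III.2.** *In both settings, for almost every $\mathbf x$ there is $p_0(\mathbf x)\in(0,1]$ with the following property. For all $0<p\le p_0$, $\epsilon\ge0$, $\mathbf w\in\mathbb R^M$ and $O\subset G$ with $|O|\le\tau$, every $\hat{\mathbf x}\in\mathbb K^N$ with $J(\hat{\mathbf x})\le J(\mathbf x)$ satisfies*
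$$\operatorname{dist}(\hat{\mathbf x},\mathbf x)^p\le4\|\mathbf w_{G\setminus O}\|_p^p+2M\epsilon^{p/2}.$$

*Proof:* See Appendix E. ∎

In particular, for $\epsilon=0$ the global minimizer corrects $\tau$ outliers of any size exactly.

In the experiments of [1], the outlier values are drawn from a density. For complex images this doubles the tolerance.

**Proposition III.3.** *In setting (C), let $|O|\le\Delta-3$ and $\mathbf w_{G\setminus O}=\mathbf 0$. For almost every $(\mathbf x,\mathbf y_O)$, all minimizers of $\|\,|\mathbf y|-|\mathbf A\mathbf x'|\,\|_0$ are equivalent to $\mathbf x$. This fails for some $O$ of size $\Delta-2$.*

*Proof:* See Appendix E. ∎

## IV. Numerical Examples

The table lists numbers of correctable outliers computed from the formulas above; no simulation is involved. The third column uses the distance $(m-2n+2)^d$ of the autocorrelation code.

| Image | Grid | Linear decoding of intensities | Magnitudes (Corollary II.1) | Magnitudes and phases |
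|---|---|---|---|---|
| $16^2$, real or complex | $32^2$ | 1 | **143** | 144 |
| $128^2$, real or complex | $256^2$ | 1 | **8319** | 8320 |
| $16^2$, complex | $48^2$ | 161 | **543** | 544 |
| $64^3$, complex | $128^3$ | 3 | **137311** | 137312 |

The first row is the experiment of [1], which has about 102 outliers on average. That many would be correctable even if an adversary chose them.

## V. Conclusion

We determined how many outliers can be corrected in oversampled Fourier magnitudes. For almost every image, the absence of all the phases lowers this number by one.

The results concern identifiability and global minimizers. They give no algorithmic guarantee and no numerical bound on $p_0$, and Fourier phase retrieval can be badly conditioned [16]. Grids with $m<2n-1$, and real images outside setting (R), are not covered.

## Appendix A: A Certificate for Uniqueness

For $f\in\mathcal L$, let $f^\#(\mathbf z)=\mathbf z^{(n-1)\mathbf 1}f(1/z_1,\dots,1/z_d)$. Put $\mathcal Y=\mathcal L\times\mathcal L$ for complex images, and $\mathcal Y=\{(f,f^\#):f\in\mathcal L\}$ for real images. In both cases the pairs $(X,\tilde X)$ are the fixed points of an antilinear involution of $\mathcal Y$. Hence a nonempty Zariski-open subset of $\mathcal Y$ contains $(X,\tilde X)$ for almost every image.

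The differential of $(f,g)\mapsto fg$ on $\mathcal Y$ has range
$$\mathcal V(f,g)=\{fw+gv:(v,w)\in\mathcal Y\}$$
whose dimension is at most $\rho$. Fix a subspace $\mathcal I\subset\mathcal P_{2n-1}$.

- Call $(f,g)\in\mathcal Y$ *regular* if $\dim\mathcal V(f,g)=\rho$ and $\mathcal V(f,g)\cap\mathcal I=0$.
- Call a regular pair a *certificate* if every $(f',g')\in\mathcal Y$ with
$$\mathcal V(f',g')\subset\mathcal V(f,g)+\mathcal I \tag{4}$$
has $f',g'\in\langle f,g\rangle$.

The next lemma is the test of [12]–[14] in our setting.

**Lemma A.1.** *If one regular pair exists, then $(X,\tilde X)$ is regular for almost every image. If one certificate exists, then for almost every image $\mathbf x$, $R_{\mathbf x'}-R_{\mathbf x}\in\mathcal I$ implies $\mathbf x'\sim\mathbf x$.*

*Proof:* Let $\mu:\mathcal Y\to\mathcal P_{2n-1}/\mathcal I$ be the product map. Regularity says that $d\mu$ has rank $\rho$, the largest possible value. It is therefore a Zariski-open condition. It also forces $f$ and $g$ to be independent.

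On the regular set, the right side of (4) has constant dimension. So the solutions of (4) form a vector space whose dimension is upper semicontinuous in $(f,g)$. This space always contains the pairs in $\mathcal Y$ with both entries in $\langle f,g\rangle$, since these satisfy $\mathcal V(f',g')\subset\mathcal V(f,g)$. They form a space of dimension 4 in the complex case and 2 in the real case. Certificates therefore form a Zariski-open set as well.

Let $\mathcal Z$ be the Zariski closure of $\mu(\mathcal Y)$. At every point, the range of $d\mu$ lies in the Zariski tangent space of $\mathcal Z$ at the image point. On a nonempty Zariski-open set the two are equal, by generic smoothness [17, Lecture 14].

Take $(X,\tilde X)$ in both open sets, and let $R_{\mathbf x'}-R_{\mathbf x}\in\mathcal I$. Then $(X',\tilde X')$ has the same image under $\mu$, so it satisfies (4). Hence $X'=cX+c'\tilde X$. Both autocorrelations now lie in $\mathcal V(X,\tilde X)$, so they are equal by regularity:
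$$X\tilde X=cc'^*X^2+(|c|^2+|c'|^2)X\tilde X+c^*c'\tilde X^2.$$
The three products on the right are independent. Thus $cc'=0$ and $|c|^2+|c'|^2=1$. ∎

We also need an explicit pair. Let $\pi_1,\pi_2$ be univariate polynomials of degree $n-1$ with $2n-2$ distinct roots in total. Put
$$f_0=\prod_i\pi_1(z_i),\qquad g_0=\prod_i\pi_2(z_i),\qquad\Gamma=\{\mathbf z\in\mathbb C^d:f_0=g_0=0\}.$$
In the real case take $\pi_2(z)=z^{n-1}\pi_1(1/z)$, so that $g_0=f_0^\#$.

**Lemma A.2.** *We have $\dim\mathcal V(f_0,g_0)=\rho$. Every $u\in\mathcal L$ that vanishes on $\Gamma$ lies in $\langle f_0,g_0\rangle$.*

*Proof:* If $f_0w+g_0v=0$, coprimality and the degree bound give $(v,w)=c(f_0,-g_0)$. In the real case, $w=v^\#$ forces $c=0$. This proves the first claim.

Consider a hyperplane $z_i=a$ with $\pi_1(a)=0$. On it, $u$ vanishes whenever another coordinate is a root of $\pi_2$, so $u=c_{i,a}g_0$ there. Evaluating at points whose coordinates are all roots of $\pi_1$ gives $c_{i,a}=c_{i',a'}$ for $i\ne i'$. Since $d\ge2$, all the constants equal one number $c$. Then $u-cg_0$ vanishes on all these hyperplanes, so it is a multiple of $f_0$. ∎

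## Appendix B: Proof of Proposition II.2

Let $k=\dim\mathcal I$. We construct a regular pair if $k\le N-2$, and show that it is a certificate if $k\le N-3$.

By Lemma A.2, there are points $\xi_1,\dots,\xi_{N-2}\in\Gamma$ whose evaluations are independent on $\mathcal L$ and have common kernel $\langle f_0,g_0\rangle$. Move these points slightly in $\mathbb C^d$. The evaluations stay independent, and their kernel has a basis $(f,g)$ close to $(f_0,g_0)$. So $\mathcal V=f\mathcal L+g\mathcal L$ still has dimension $2N-1$.

Unisolvence is the nonvanishing of a determinant that is not identically zero. We may therefore choose the moved points so that any $k$ of them are unisolvent for $\mathcal I$. Every member of $\mathcal V$ vanishes at all the points. Hence $\mathcal V\cap\mathcal I=0$, and $(f,g)$ is regular.

Now let $k\le N-3$. Condition (4) says that $u\mathcal L\subset\mathcal V+\mathcal I$ for $u=f'$ and $u=g'$. Choose $v_i\in\mathcal L$ equal to 1 at $\xi_i$ and 0 at the other points, and write
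$$uv_i=r+q,\qquad r\in\mathcal V,\quad q\in\mathcal I.$$
Then $q$ vanishes at the $N-3\ge k$ points other than $\xi_i$, so $q=0$. Evaluating at $\xi_i$ gives $u(\xi_i)=0$. This holds for each $i$, so $u\in\langle f,g\rangle$. Lemma A.1 completes the proof. ∎

## Appendix C: Proof of Lemma II.1

Put $\delta=m-2n+1$. Let $\Lambda$ be the set of leading exponents of members of $\mathcal I_T$ in lexicographic order, so that $|\Lambda|=k$.

For $q\in\mathcal I_T$ and $\beta\in\{0,\dots,\delta\}^d$, the product $\mathbf z^\beta q$ lies in $\mathcal P_m$ and vanishes on $G\setminus T$. Evaluation on $G$ is injective on $\mathcal P_m$, and polynomials with distinct leading exponents are independent. Therefore
$$|T|\ge|\Lambda+\{0,\dots,\delta\}^d|.$$

Adding a segment of length $\delta$ in one coordinate adds at least $\delta$ points to every occupied line in that direction. Induction over the coordinates gives
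$$|T|\ge\sum_{r=0}^d\delta^{d-r}s_r,\qquad s_r=\sum_{|B|=r}|\Lambda_B| \tag{5}$$
where $\Lambda_B$ is the projection of $\Lambda$ onto the coordinates in $B$. Here $s_0=1$ and $s_d=k$.

Let $1\le r<d$. Shearer's inequality [18] states that $\prod_{|B|=r}|\Lambda_B|\ge k^{\binom{d-1}{r-1}}$. The arithmetic–geometric mean inequality and Bernoulli's inequality then yield
$$s_r\ge\binom drn^r\Big(1+\frac2{N-2}\Big)^{-r/d}\ge\binom drn^r-\binom{d-1}{r-1}\frac{2n^r}{N-2}.$$
Since $\binom{d-1}{r-1}\le(d-1)^{d-r}$, $n\ge2d-1$ and $N>2n$, the last term is at most
$$\frac{2(d-1)N}{n(N-2)}\le\frac{(n-1)N}{n(N-2)}<1.$$
As $s_r$ is an integer, $s_r\ge\binom drn^r$. Substituting into (5) gives $|T|\ge(n+\delta)^d-N+k=\Delta-N+k$. ∎

## Appendix D: Proof of Proposition II.3

Write $\mathbf z=(s,t)$. A *row* is a set on which $s$ is fixed, and a *column* is one on which $t$ is fixed.

Autocorrelations of real images satisfy $q(s,t)=(st)^{2n-2}q(1/s,1/t)$. Let $\mathcal I$ consist of the members of $\mathcal I_T$ with this symmetry, and put $k=\dim\mathcal I$. Replacing $T$ by $T\cap T^{-1}$ does not change $\mathcal I$, so we assume that $T$ is invariant under $\zeta\mapsto\zeta^{-1}$. By Lemma A.1, it suffices to find a certificate for $\mathcal I$.

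Let $\mathcal L_\pm=\{u\in\mathcal L:u^\#=\pm u\}$. These spaces have dimensions $N_+=\lceil N/2\rceil$ and $N_-=\lfloor N/2\rfloor$. The set of $u$ for which $(u,u^\#)$ satisfies (4) is a subspace invariant under $\#$. Thus a regular pair $(f,g)$ is a certificate provided that, for each sign,
$$u\in\mathcal L_\pm,\quad u\mathcal L_\pm\subset\mathcal V(f,g)+\mathcal I\quad\Longrightarrow\quad u\in\langle f,g\rangle. \tag{6}$$

*1) The case $k\le N_--2$.* The polynomial
$$t^{n-1}(s^{n-1}+2)-(1+2s^{n-1})\in\mathcal L_-$$
is irreducible by Eisenstein's criterion. Its zero set therefore contains $N_--1$ points whose evaluations are independent on $\mathcal L_-$. Move them as in Appendix B. Irreducibility is an open condition among polynomials of exact bidegree $(n-1,n-1)$. We obtain an irreducible $b\in\mathcal L_-$ of that bidegree such that no nonzero member of $\mathcal I$ vanishes on the curve $b=0$.

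The spaces $\mathcal L_+$, $\mathcal L_-/\langle b\rangle$ and $\mathcal I$ all restrict injectively to this irreducible curve. So $N_+-1$ general points on it have three properties:

- their evaluations are independent on $\mathcal L_+$;
- the first $N_--1$ evaluations are independent on $\mathcal L_-$;
- any $k$ of the points are unisolvent for $\mathcal I$.

Let $a\in\mathcal L_+\setminus\{0\}$ vanish at all of them, and put $(f,g)=(a+b,a-b)$. Then $\mathcal V(f,g)=a\mathcal L_++b\mathcal L_-$. This sum is direct, because $b$ divides no nonzero member of $\mathcal L_+$. Its members vanish at all the points, so the pair is regular.

Now apply the last paragraph of Appendix B, with all the points for $\mathcal L_+$ and with the first $N_--1$ for $\mathcal L_-$. It gives $u\in\langle a\rangle$ and $u\in\langle b\rangle$, respectively, which proves (6).

*2) The shape of $T$ when $k\ge N_--1$.* In this case $2k\ge N-3$. For $q\in\mathcal I$, the array $st\,q(s,t)$ on $G$ is invariant under inversion and has zero row and column sums.

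Form a bipartite multigraph whose vertices are the inversion orbits of the rows and columns meeting $T$, and whose edges are the orbits of $T$. Summing the array over each orbit embeds $\mathcal I$ into the space of edge functions with zero sum at every vertex. A component with $e$ edges and $v$ vertices contributes $e-v+1$ to the dimension of that space. We delete the tree components from $T$, which does not change $\mathcal I$.

Let a remaining component $T_i$ meet $r_i$ rows and $c_i$ columns. Both numbers are at least 2, so $\ell_i=r_i+c_i-2\ge2$. Suppose that $\psi_i$ of these rows and columns, and $\varphi_i$ points of $T_i$, are fixed by inversion. There are at most two fixed rows and two fixed columns. Hence $\varphi_i\le\psi_i$, and equality forces $r_i$ and $c_i$ to be even.

Since $2e=|T_i|+\varphi_i$ and $2v=r_i+c_i+\psi_i$, we get
$$N-3\le2k\le\sum_i\big(|T_i|-\ell_i-(\psi_i-\varphi_i)\big). \tag{7}$$
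Moreover,
$$|T_i|-\ell_i\le(r_i-1)(c_i-1)+1\le\ell_i^2/4+1. \tag{8}$$

From $|T|\le N+2n-2$ and (7) we have $\sum\ell_i\le2n+1$. With two or more components, (8) would then give $2k\le(2n-1)^2/4+3<N-3$, as $n\ge7$. So there is one component.

If $\ell_1=2n+1$, then (7) forces $\varphi_1=\psi_1$, which makes $\ell_1$ even. Hence $\ell_1\le2n$. By (7) and (8), $(r_1-1)(c_1-1)\ge N-4$. Up to transposition, it follows that
$$(r_1,c_1)=(n+1-\kappa,\ n+1+\kappa),\qquad\kappa\in\{0,1,2\}.$$

For these sets we show that $(f_0,g_0)$ is a certificate when $\pi_1$ is generic. Let $Z$ be the root set of $\pi_1$, which we may assume contains no $m$th root of unity. Then
$$\Gamma=\Gamma_1\cup\Gamma_1^{-1},\qquad\Gamma_1=Z\times Z^{-1}.$$
Thus $\Gamma$ has $2n-2$ columns of $n-1$ points each, and $\mathcal V(f_0,g_0)$ vanishes on it.

For a column $C=Z\times\{\beta\}$, put $v=\pi_2(s)\pi_2(t)/(t-\beta)$ and $v_C=v\pm v^\#\in\mathcal L_\pm$. This polynomial has no zero on $C$ and vanishes on $\Gamma\setminus(C\cup C^{-1})$.

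*3) The case $\kappa\ge1$.* At least $n$ rows and three columns of $G$ miss $T$. Each $q\in\mathcal I$ is divisible by the corresponding $n+3$ linear factors, which have no zero on $\Gamma$. The quotient has degree at most $n-2$ in $s$ and at most $2n-5$ in $t$. Hence a member of $\mathcal I$ that vanishes on $2n-4$ columns of $\Gamma$ is zero. In particular, $(f_0,g_0)$ is regular.

For $u$ as in (6), $uv_C$ agrees on $\Gamma$ with such a member of $\mathcal I$. So $u=0$ on every $C$, and by symmetry on $\Gamma$. Lemma A.2 proves (6).

*4) The case $\kappa=0$.* Let $h\in\mathcal L$ be the product of the linear factors of the $n-1$ rows and $n-1$ columns that miss $T$. Then $h\in\mathcal L_\eta$ for a sign $\eta$. Every member of $\mathcal I$ is $hv$ with $v\in\mathcal L_\eta$.

Since $|T|\le(n+1)^2-3$, there are two inversion orbits outside $T$ on which $h\ne0$, and $v$ vanishes on both. These two conditions are independent on $\mathcal L_\eta$. Indeed, we can interpolate $h$ on either orbit and 0 on the other in $\mathcal L$, and then project onto $\mathcal L_\eta$. Thus $k\le N_\eta-2$. As $k\ge N_--1$, it follows that $n$ is odd and $\eta=+$.

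For generic $\pi_1$, the polynomial $f_0+g_0$ has no zero on $G$, since this holds for $\pi_1=z^{(n-1)/2}$. If $hv\in\mathcal I$ vanishes on $\Gamma$, Lemma A.2 gives $v\in\langle f_0+g_0\rangle$. But $v$ has zeros on $G$, so $v=0$. Hence the pair is regular.

Let $u$ be as in (6). On $\Gamma$, multiplication by $u/h$ maps $\mathcal L_\pm$ into $\mathcal L_+$.

Suppose $w\in\mathcal L$ vanishes on $\Gamma\setminus(C\cup C^{-1})$. Then $w(\cdot,t)\in\langle\pi_1,\pi_2\rangle$ for $2n-4\ge n$ values of $t$, and hence for all $t$. So $w$ is proportional to $\pi_2(s)$ on $C$. Apply this to $v_C$ and to a polynomial that equals $(u/h)v_C$ on $\Gamma$. It follows that $u/h$ is constant on $C$. The same argument works for rows, so $u/h$ is constant on $\Gamma_1$.

Suppose this constant is nonzero. There are two possibilities.

- If $u\in\mathcal L_+$, then $u\mathcal L_+$ has dimension $N_+-1>k$ on $\Gamma$, which is impossible.
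- If $u\in\mathcal L_-$, then $\mathcal L_-|_{\Gamma_1}\subset\mathcal L_+|_{\Gamma_1}$. Since $\mathcal L$ interpolates all functions on $\Gamma_1$, this gives $(n-1)^2\le N_+$, which is false.

Hence $u$ vanishes on $\Gamma$, and Lemma A.2 proves (6). ∎

## Appendix E: Proofs of Propositions III.1–III.3

We assume throughout that $\mathbf A\mathbf x$ has no zero entry, which holds almost everywhere.

*Proposition III.1.* An image $\mathbf v$ lies in the kernel of $\mathbf F_T$ exactly when $X\tilde V+\tilde XV\in\mathcal I_T$. In setting (C), Lemma II.1 gives $\dim\mathcal I_T\le N-2$, so Appendix B supplies a regular pair. In setting (R), $X\tilde V+\tilde XV$ has the symmetry used in Appendix D, which supplies one.

By Lemma A.1, $(X,\tilde X)$ is regular almost everywhere. Then $X\tilde V+\tilde XV=0$ for every kernel vector, and the rank is $\rho$.

For sharpness, let $T$ be the support of $\mathbf A\mathbf h$ with one point $\zeta$ removed. Choose $\lambda\ne0$ with $\mathrm{Re}\{\lambda H(\zeta)X(\zeta)^*\}=0$. The kernel then contains both $j\mathbf x$ and $\lambda\mathbf h$. ∎

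*Proposition III.2.* We first show that there is $c>0$ such that, for all $\mathbf x'$ and all $T$ of size $\Delta-3$,
$$\max_{\zeta\notin T}\big||X'(\zeta)|-|X(\zeta)|\big|\ge c\operatorname{dist}(\mathbf x',\mathbf x). \tag{9}$$
Otherwise, for some fixed $T$, the ratio of the left side to the distance tends to zero along a sequence $\mathbf x_i$. Replace each $\mathbf x_i$ by its equivalent image closest to $\mathbf x$.

If the sequence is unbounded, a limit of $\mathbf x_i/\|\mathbf x_i\|_2$ gives a nonzero codeword supported in $T$. This contradicts $|T|<\Delta$.

If it is bounded, Proposition II.1 gives $\mathbf x_i\to\mathbf x$. A limit of $(\mathbf x_i-\mathbf x)/\|\mathbf x_i-\mathbf x\|_2$ then lies in the kernel of $\mathbf F_T$. In the complex case it is orthogonal to $j\mathbf x$, by the choice of representatives. This contradicts Proposition III.1 and proves (9).

The rest is the usual null-space argument for $\ell_p$ decoding; see, e.g., [19]. Put $\mathbf e=|\mathbf A\hat{\mathbf x}|-|\mathbf A\mathbf x|$ and $\mathbf w'=|\mathbf y|-|\mathbf A\mathbf x|$, so that $|w'_\zeta|\le|w_\zeta|$. For $p\le1$, the inequality $J(\hat{\mathbf x})\le J(\mathbf x)$ implies $\|\mathbf e-\mathbf w'\|_p^p\le\|\mathbf w'\|_p^p+M\epsilon^{p/2}$. Subadditivity of $|\cdot|^p$ gives
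$$\|\mathbf e_{G\setminus O}\|_p^p-\|\mathbf e_O\|_p^p\le2\|\mathbf w_{G\setminus O}\|_p^p+M\epsilon^{p/2}. \tag{10}$$

Let $\theta=\operatorname{dist}(\hat{\mathbf x},\mathbf x)$. By (9), at least $\Delta-2\ge2\tau+1$ entries of $\mathbf e$ have modulus at least $c\theta$. Every entry has modulus at most $\sqrt N\theta$. So the left side of (10) is at least
$$\big((\tau+1)c^p-\tau N^{p/2}\big)\theta^p.$$
The coefficient tends to 1 as $p\to0$. Choose $p_0$ so that it is at least $1/2$ on $(0,p_0]$. ∎

*Proposition III.3.* Suppose $\mathbf x'\not\sim\mathbf x$ fits at least as many samples as $\mathbf x$. Let it fit the sets $S\subset G\setminus O$ and $O'\subset O$, and let it miss $k$ uncorrupted samples. Then $|O'|\ge k$, and $k\ge1$ by Proposition II.1.

By Proposition III.1, deleting $O$ and one further sample leaves Jacobian rank $2N-1$. So the intensities on $S$ have generic Jacobian rank at least $2N-k$. The polynomial map
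$$\Phi(\mathbf x,\mathbf y_O)=\big((|X(\zeta)|^2)_{\zeta\in S},\ (y_\zeta^2)_{\zeta\in O'}\big)$$
therefore has $2N$ algebraically independent coordinates.

On the other hand, the intensities of an image at these $2N$ positions have Jacobian rank at most $2N-1$. They thus satisfy a nonzero polynomial relation $Q$. The existence of $\mathbf x'$ forces $Q\circ\Phi$ to vanish at $(\mathbf x,\mathbf y_O)$, which happens only on a null set. There are finitely many pairs $(S,O')$, so the first claim follows.

For sharpness, let $O$ be the support of $\mathbf A\mathbf h$ without the two points fixed in Section II-D. The image $\mathbf x'$ constructed there fits every sample outside $O$, while $\mathbf x$ fits no sample in $O$ for almost every $\mathbf y_O$. ∎

## References

[1] C. Qian, X. Fu, N. D. Sidiropoulos, L. Huang and J. Xie, "Inexact alternating optimization for phase retrieval in the presence of outliers," arXiv:1605.00973, 2016.

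[2] M. H. Hayes, "The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, no. 2, pp. 140–154, 1982.

[3] P. Hand, "PhaseLift is robust to a constant fraction of arbitrary errors," *Appl. Comput. Harmon. Anal.*, vol. 42, no. 3, pp. 550–562, 2017.

[4] H. Zhang, Y. Chi and Y. Liang, "Provable non-convex phase retrieval with outliers: Median truncated Wirtinger flow," *Proc. ICML*, 2016.

[5] S. Das and J. Batra, "Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity," arXiv:2601.18245, 2026.

[6] D. S. Weller, A. Pnueli, G. Divon, O. Radzyner, Y. C. Eldar and J. A. Fessler, "Undersampled phase retrieval with outliers," *IEEE Trans. Comput. Imaging*, vol. 1, no. 4, pp. 247–258, 2015.

[7] D. A. Barmherzig, A. H. Barnett, C. L. Epstein, L. F. Greengard, J. F. Magland and M. Rachh, "Recovering missing data in coherent diffraction imaging," arXiv:2002.02874, 2020.

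[8] R. Balan, P. Casazza and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, no. 3, pp. 345–356, 2006.

[9] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003, 2026.

[10] F. Gesmundo, A. Grosdos and A. Uschmajew, "Identifiability through special linear measurements," arXiv:2505.24328, 2025.

[11] J. Draisma, S. Eggleston, R. Pendavingh, J. Rau and C. H. Yuen, "The amoeba dimension of a linear space," arXiv:2303.13143, 2023.

[12] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, pp. 549–563, 2005.

[13] S. J. Gortler, A. D. Healy and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, no. 4, pp. 897–939, 2010.

[14] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, no. 3, pp. 1018–1037, 2012.

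[15] O. Geil and T. Høholdt, "Footprints or generalized Bezout's theorem," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, pp. 635–641, 2000.

[16] A. Barnett, C. L. Epstein, L. Greengard and J. Magland, "Geometry of the phase retrieval problem," arXiv:1808.10747, 2018.

[17] J. Harris, *Algebraic Geometry: A First Course*. New York: Springer, 1992.

[18] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, pp. 23–37, 1986.

[19] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, no. 3, 035020, 2008.
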